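\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Short Proof of the Hong--Sturm Criterion\\ for Parametric Positive Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Take finitely many nonzero real polynomials whose coefficients are
  independent parameters with fixed signs. Hong and Sturm showed that the
  polynomials can be made simultaneously positive at a positive point, for
  every value of the parameters, exactly when a certain linear formula has a
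  real or, equivalently, an integer solution. They also gave such a point as a
  rational function of the parameters. We prove their theorem, including the
  explicit solution with the same bound, by two short estimates. The new step
  is to choose coefficients for which any positive solution, rounded down to
  powers of two, directly yields an integer solution of the linear formula.
  This removes the passage from real through rational to integer solutions,
  and with it the appeal to quantifier elimination.
\end{abstract}

\section{Introduction}

When does a system of strict polynomial inequalities have a positive solution
regardless of the magnitudes of its coefficients? Two small systems show what
can happen:
\[
  \left\{
    \begin{aligned}
      c_1x_2-c_2x_1^2&>0\\
      c_3x_1^3-c_4x_2&>0,
    \end{aligned}
  \right.
  \qquad\qquad
  \left\{
    \begin{aligned}
      c_1x_2-c_2x_1^2&>0\\
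      c_3x_1^2-c_4x_2&>0.
    \end{aligned}
  \right.
\]
For all positive $c_1,\dots,c_4$, the first one is solved by
$(x_1,x_2)=(t^2,t^5)$ with $t=1+c_2/c_1+c_4/c_3$. Such a solution, given as a
function of the coefficients, is called a \emph{parametric positive solution}.
The second system has none, because its two inequalities contradict each other
when all coefficients are equal.

Positive solutions of large systems are needed in the study of chemical
reaction networks~\cite{Errami} and in satisfiability modulo theories solving.
The \emph{subtropical methods} of Sturm~\cite{Sturm} and of Fontaine, Ogawa,
Sturm, and Vu~\cite{FOSV} look for them on curves $(r^{n_1},\dots,r^{n_d})$
with $r$ large. They find the vector $n$ by solving linear constraints that
involve only signs and exponents.

In 2018, Hong and Sturm~\cite[Theorem~4]{HS} proved that such constraints
decide the existence of a parametric positive solution, and they gave an
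explicit threshold for~$r$. From this they determined the inputs on which the
subtropical methods succeed. Their proof, the only one known to us, has three
parts. The first obtains a real vector $n$ by taking logarithms in the manner
of Viro~\cite{Viro}. The second turns it into an integer vector, using
quantifier elimination for linear formulas over ordered fields~\cite{LW}. The
third leads back from $n$ to the polynomials. In later related work,
Telek~\cite{Telek} compares, for fixed coefficients, the logarithmic limit of
the solution set with normal cones of the Newton polytopes.

Our contribution is a proof with only two parts, each consisting of one
estimate, that relies on no outside result. As in \cite{HS}, we apply the
hypothesis to a single choice of coefficients. We make that choice so that the
positive monomials are evaluated at $x/2$ and the negative ones at $x$. The
positive monomials then dominate on the whole box between $x/2$ and $x$, and
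this box contains a point whose coordinates are powers of two. The exponents
of that point form the desired integer vector. For the converse, we bound each
negative term by a fraction of the whole positive part and add up.

We assume throughout that no polynomial of the system is zero. This is tacit
in \cite{HS}, and the theorem is false without it (Example~\ref{ex:zero}). Our
argument never uses that the exponents are integers, so it also gives the
theorem for real exponents.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:main} states
the theorem and gives the complete proof. Section~\ref{sec:reanalysis}
compares the proof with the original one and treats real exponents.

\section{Notation}\label{sec:notation}

We keep the matrix notation of \cite{HS}, which separates signs, magnitudes,
and exponents. It is easiest to read off from an instance.

\begin{example}\label{ex:running}
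  The polynomials
  \[
    f_1=-c_{11}x_1^2+c_{12}x_2,\qquad
    f_2=c_{21}x_1^2-c_{22}x_2+c_{23}x_1^3
  \]
  are built from the monomials $x_1^2$, $x_2$, $x_1^3$. We record their signs
  with one row per polynomial, and their exponents with one row per monomial:
  \[
    s=\left[\begin{array}{rrr}-1&1&0\\1&-1&1\end{array}\right],\qquad
    e=\begin{bmatrix}2&0\\0&1\\3&0\end{bmatrix}.
  \]
\end{example}

For $u$ polynomials built from $v$ monomials in $d$ variables, there is a sign
matrix $s\in\{-1,0,1\}^{u\times v}$, a coefficient matrix
$c\in\R_+^{u\times v}$, and an exponent matrix $e\in\N^{v\times d}$ with rows
$e_1,\dots,e_v$. Here $\R_+$ is the set of positive reals, and $0\in\N$. We
write $f=(s\circ c)x^e$ for the vector with entries $f_i=f_i^+-f_i^-$, where
\[
  f_i^+=\sum_{s_{ij}>0}c_{ij}x^{e_j},\qquad
  f_i^-=\sum_{s_{ik}<0}c_{ik}x^{e_k},\qquad
  x^{e_j}=x_1^{e_{j1}}\cdots x_d^{e_{jd}}.
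\]
Inequalities between vectors or matrices are meant entrywise. For $r>0$ and
$n\in\R^d$ we put $r^n=(r^{n_1},\dots,r^{n_d})$, so that
$(r^n)^{e_j}=r^{e_j\cdot n}$.

\section{Main Result}\label{sec:main}

\begin{defn}[Signed parametric systems]
  We call $f=(s\circ c)x^e$ a \emph{signed parametric system} when $s$ and $e$
  are fixed and the entries of $c$ are independent parameters ranging over
  $\R_+$.
\end{defn}

\begin{defn}[Parametric positive solutions]
  For such a system, a map $z:\R_+^{u\times v}\to\R_+^d$ is a \emph{parametric
    positive solution} of $f(x)>0$ if, for every $c>0$, the system with
  coefficients $c$ satisfies $f(z(c))>0$.
\end{defn}

\begin{theorem}[Hong and Sturm]\label{th:main}
  For a signed parametric system $f=(s\circ c)x^e$ in which no row of $s$ is
  zero, define
  \[
    C(n)\ :=\ \bigwedge_i\ \bigwedge_{s_{ik}<0}\ \bigvee_{s_{ij}>0}\
    (e_j-e_k)\cdot n\geq1,
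    \qquad
    t\ :=\ 1+\sum_{\substack{i,j,k\\ s_{ij}>0,\ s_{ik}<0}}\frac{c_{ik}}{c_{ij}}.
  \]
  These three statements are equivalent:
  \begin{enumerate}[(i)]
  \item There is a parametric positive solution of $f(x)>0$.
  \item Some $n\in\R^d$ satisfies $C(n)$.
  \item Some $n\in\Z^d$ satisfies $C(n)$.
  \end{enumerate}
  Moreover, if $n\in\R^d$ satisfies $C(n)$, then $f(r^n)>0$ for all $c>0$ and
  all $r\geq t$. In particular, $z(c)=t^n$ is a parametric positive solution,
  and it is a rational function of $c$ when $n\in\Z^d$.
\end{theorem}

\begin{proof}
  Assume (i). Choose $c>0$ so that, for all $i$,
  \begin{equation}\label{eq:test}
    f_i=\sum_{s_{ij}>0}(x/2)^{e_j}-2v\sum_{s_{ik}<0}x^{e_k},
  \end{equation}
  and take $x>0$ with $f(x)>0$. Rounding each coordinate of $x$ down to a power
  of two gives $n\in\Z^d$ with $x/2\leq2^n\leq x$. Monomials are nondecreasing
  on $\R_+^d$, so whenever $s_{ik}<0$ we have
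  \begin{equation}\label{eq:round}
    2v\cdot2^{e_k\cdot n}
    \ \leq\ 2v\,x^{e_k}
    \ <\ \sum_{s_{ij}>0}(x/2)^{e_j}
    \ \leq\ \sum_{s_{ij}>0}2^{e_j\cdot n}.
  \end{equation}
  The last sum has at most $v$ terms, so one of them exceeds
  $2\cdot2^{e_k\cdot n}$. For that term $(e_j-e_k)\cdot n>1$. This proves
  (iii), which trivially implies (ii).

  Now let $n\in\R^d$ satisfy $C(n)$. Take $c>0$ and $r\geq t$, put $x=r^n$, and
  fix~$i$. Since $r\geq1$, the formula $C(n)$ provides for each $k$ with
  $s_{ik}<0$ an index $j(k)$ with $s_{i,j(k)}>0$ and
  $r\,x^{e_k}\leq x^{e_{j(k)}}\leq f_i^+(x)/c_{i,j(k)}$. In particular the
  nonzero row $i$ of $s$ has a positive entry, so $f_i^+(x)>0$. Multiplying by
  $c_{ik}$ and summing over $k$, we get
  \begin{equation}\label{eq:sum}
    r\,f_i^-(x)
    \ \leq\ \sum_{s_{ik}<0}\frac{c_{ik}}{c_{i,j(k)}}\,f_i^+(x)
    \ \leq\ (t-1)\,f_i^+(x)
    \ <\ r\,f_i^+(x).
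  \end{equation}
  Thus $f_i(r^n)>0$. This proves the final assertions, and with them (i).
\end{proof}

\begin{example}\label{ex:round}
  For the system in Example~\ref{ex:running}, the formula $C(n)$ is
  \[
    n_2-2n_1\geq1\ \land\ (2n_1-n_2\geq1\ \lor\ 3n_1-n_2\geq1).
  \]
  As $v=3$, the choice \eqref{eq:test} leads to the inequalities
  \[
    x_2/2>6x_1^2,\qquad (x_1/2)^2+(x_1/2)^3>6x_2.
  \]
  One solution is $x=(10^3,\,2\cdot10^7)$. It rounds down to $(2^9,2^{24})$,
  and $n=(9,24)$ indeed satisfies $C(n)$. We obtain the parametric positive
  solution
  \[
    z(c)=(t^9,t^{24}),\qquad
    t=1+\frac{c_{11}}{c_{12}}+\frac{c_{22}}{c_{21}}+\frac{c_{22}}{c_{23}}.
  \]
\end{example}

\begin{example}\label{ex:zero}
  The hypothesis on the rows of $s$ is not written out in \cite{HS}, but it is
  needed. For $s=[0]$ the system reads $0>0$, while $C(n)$ is an empty
  conjunction and hence true.

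  Nothing is lost by excluding zero rows. If $s$ has one, then (i) is always
  false. Statements (ii) and (iii) remain equivalent by
  Theorem~\ref{th:main}, because changing one entry of each zero row to $1$
  does not alter $C(n)$.
\end{example}

\section{A Re-analysis of the Original Proof}\label{sec:reanalysis}

Several of our ingredients are inherited. The use of a single instance of the
coefficients, the constant $2v$, and the threshold $t$ are due to Hong and
Sturm~\cite{HS}. Domination of the negative terms along the curve $r^n$ is the
principle of \cite[Lemma~4]{Sturm} and \cite[Proposition~9]{FOSV}, and
estimate~\eqref{eq:sum} is in the spirit of Cauchy's classical root bound. The
splitting $f^+-f^-$ and the comparison of a sum with its largest term appear
in \cite[Sections~3.2 and~1.5]{Viro}. Rounding to powers of two is a common
device. What we add is the factor $1/2$ in \eqref{eq:test}, which pays for the
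rounding in advance, and the termwise summation in \eqref{eq:sum}.

\subsection{The Steps That Disappear}

\paragraph{From real to integer solutions.}
The instance used in \cite{HS} is \eqref{eq:test} with $x$ in place of $x/2$.
It yields the real solution $n=\log_2x$ of $C(n)$, which cannot simply be
rounded down. For Example~\ref{ex:running}, that instance is
\[
  x_2>6x_1^2,\qquad x_1^2+x_1^3>6x_2.
\]
Its solution $(10^3,\,1.5\cdot10^8)$ rounds down to $(2^9,2^{27})$, and
$n=(9,27)$ violates $C(n)$.

The original proof therefore needs a separate argument from (ii) to (iii). As
in \cite[Lemma~3]{Sturm}, it transfers the solvability of $C(n)$ from $\R$ to
$\Q$ by linear quantifier elimination~\cite{LW} and then clears denominators.
One could replace the transfer by a routine perturbation argument: make the
inequalities strict, note that they define an open set, pick a rational point
in it, and rescale. That would still be a third part of the proof, in addition
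to the two estimates. With the choice \eqref{eq:test}, the vector $n$ is
integral from the outset, and no such part is needed.

\paragraph{From the linear formula to the polynomials.}
For the return to (i), the proof in \cite{HS} bounds $f_i^+$ and $f_i^-$ in
terms of maxima and expands the comparison of these maxima into clauses. It
then replaces the resulting coefficient ratios by the common bound $t$ and
takes logarithms to that base. The explicit solution and its extension to
$r\geq t$ are read off afterwards. Estimate~\eqref{eq:sum} instead adds up one
inequality for each clause of $C(n)$ that belongs to $f_i$, and it proves
$f_i(r^n)>0$ directly for every $r\geq t$.

\subsection{Real Exponents}

The transfer from $\R$ to $\Q$ in \cite{HS} requires $C(n)$ to have rational
coefficients. Our proof uses only that the entries of $e$ are nonnegative,
namely for the monotonicity in \eqref{eq:round}. Even this can be dropped.

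\begin{corollary}
  Theorem~\ref{th:main} holds for every sign matrix $s$ without zero rows and
  every real exponent matrix $e\in\R^{v\times d}$, with $f$ regarded as a
  function on $\R_+^d$.
\end{corollary}

\begin{proof}
  Adding the same vector $w\in\R^d$ to all rows of $e$ multiplies each $f_i$ by
  $x^w>0$ and changes neither $C(n)$ nor $t$. We may thus assume $e\geq0$, and
  then the proof of Theorem~\ref{th:main} applies word for word.
\end{proof}

\end{document}
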